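# No strong solution for the replicator-mutator diffusion with symmetric noise matrix, four or more strategies and rare mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traulsen, Claussen and Hauert described selection, mutation and random drift among $d$ strategies by a Langevin equation whose noise matrix is the symmetric square root of the diffusion matrix. We ask whether the noise determines the trajectory. We consider the limit of large populations in which mutation rate and selection intensity are of order $1/N$. For $d\ge4$, every game and every initial state, the answer is negative whenever the number of mutations per generation is positive and below a small absolute constant. The law of the process is unique, but two solutions with the same noise and the same initial state can separate, and no solution is a function of the noise. In contrast, the noise determines the trajectory without mutations. It also does so, for interior initial states, if the mutation rate is at least half the critical rate $u_c$.

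## I. Introduction

Random drift makes the fate of a finite population unpredictable. A convenient way to account for it is to add noise to the deterministic equations of evolutionary game theory. Extending their work on two strategies [1], Traulsen, Claussen and Hauert derived a Fokker-Planck equation for $d$ strategies with mutations [2]. They found a critical mutation rate $u_c=1/(N+d)$, below which the neutral stationary distribution peaks at the homogeneous states. They also passed to a Langevin equation, with a noise matrix $c$ defined by $c^2=b$, where $b$ is the diffusion matrix. This equation was later used for simulations, with $c$ the positive symmetric root [3].

For large $N$ and $u$ of order $u_c$, weak selection leads to a Wright-Fisher diffusion, whose law is unique [4]. A Langevin equation suggests more, namely that a realization of the noise fixes a trajectory. For $d=2$ this follows from the Yamada-Watanabe theorem [5]. For more types one usually works with laws only, as in Ref. [6]. Guasoni and Mayerhofer [7] recently studied a version with one noise for each pair of types. They obtain pathwise uniqueness for two types, without mutations, or if the boundary is not reached, and leave the general case open. Related positive results are known in a ball [8–10]. Counterexamples are known for specially constructed coefficients [11,12], and for square-root noise with infinitely many components or with memory [13,14].

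Here we show that the Langevin description of Ref. [2] cannot in general be improved from a statement about laws to one about trajectories. It fails in this stronger sense already for four neutral types. We are not aware of an earlier nonuniqueness result for this equation.

The closest earlier work concerns star graphs. Using a theorem of Tsirelson [15], Hajri and Raimond [16] showed that Brownian motion on three or more rays, with an independent noise on each, is not a function of these noises. From Ref. [15] we borrow the idea of comparing the distance between two copies with their visits to the vertex. That theorem does not apply here, since a population is not confined to rays and since the choice of the square root matters. The construction of two solutions from a vanishing perturbation follows Refs. [11,17].

In Sec. II we introduce the equation and state the results. The noise near a homogeneous state is analyzed in Sec. III. In Sec. IV we construct a test function for two populations, which yields two different solutions in Sec. V. Finite populations are considered in Sec. VI.

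## II. Stochastic replicator-mutator equation

Let $x$ be the vector of frequencies in the simplex $\Delta$, and let $M=(m_{jk})$ be the payoff matrix. In the Moran process of Ref. [2], the fitness is $\pi_j=1-w+w[N(Mx)_j-m_{jj}]/(N-1)$, with mean $\phi$. If each type mutates to each other type with probability $u$, an offspring has type $j$ with probability $y_j=u+(1-du)x_j\pi_j/\phi$. Drift and diffusion are

$$a_j=y_j-x_j,\qquad Nb_{jk}=\delta_{jk}(x_j+y_j)-x_jy_k-x_ky_j. \tag{1}$$

We set $u=\theta/N$ and $w=\omega/N$, so that $u/u_c\to\theta$, and measure time in units of $N$ generations. For $N\to\infty$ the Langevin equation of Ref. [2] becomes

$$dX_j=f_j(X)\,dt+\sqrt2\sum_{k=1}^{d-1}c_{jk}(X)\,dW_k,\qquad j<d, \tag{2}$$

$$f_j(x)=\theta(1-dx_j)+\omega x_j[(Mx)_j-x\cdot Mx].$$

Here $c$ is the positive semidefinite root of the $(d-1)\times(d-1)$ matrix $\beta_{jk}=x_j(\delta_{jk}-x_k)$. We write $f_j=\theta+x_jg_j$ with polynomials $g_j$. The mean number of mutations per generation is

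$$\alpha=(d-1)\theta.$$

A *solution* is a continuous $\Delta$-valued process satisfying Eq. (2), adapted to a filtration for which $W$ is a Brownian motion. It is *strong* if it is adapted to the filtration of $W$. Initial states are deterministic, and $o$ denotes the homogeneous state $x_1=1$.

**Theorem 1.** There are absolute constants $\alpha_0\in(0,\frac12)$ and $\kappa>0$ such that the following holds for all $d\ge4$, all $M$ and $\omega$, and $0<\alpha\le\alpha_0$.

(a) For every initial state and every $T>0$, there are two solutions with the same $W$ that differ before time $T$ with positive probability. No solution is strong. More precisely, every solution satisfies

$$\inf_\Phi E\sup_{t\le T}|X_t-\Phi_t(W)|_1>0, \tag{3}$$

where $\Phi$ ranges over the measurable maps from noise paths to continuous paths in $\Delta$.

(b) If $X_0=o$, there is $t_0>0$ such that for all $0<t\le t_0$ and all $\Phi$,

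$$E|X_t-\Phi_t(W)|_1^{1-\alpha}\ge\kappa\,E|X_t-o|_1^{1-\alpha}. \tag{4}$$

Thus, shortly after a start at $o$, knowing the entire noise improves on the trivial prediction $X_t=o$ by at most a constant factor. The next result, proved in the Appendix, shows that restrictions on the mutation rate are needed on both sides.

**Theorem 2.** Let $d\ge2$, $M$ and $\omega$ be arbitrary. Suppose that $\theta=0$, or that $\theta\ge\frac12$ and the initial state is interior. Then solutions with the same noise and initial state coincide, and they are strong.

We use four standard facts.

**(F1)** Solutions exist, and their law is determined by the initial state [4].

**(F2)** For $\theta>0$, a solution spends zero time on the boundary. Indeed, Itô's formula for $\lambda e^{-X_j/\lambda}$ gives $\theta E\int_0^t1_{\{X_j=0\}}ds=0$ as $\lambda\downarrow0$. Since $c$ is invertible in the interior, $W$ can be recovered from $X$. Hence the law of $(X,W)$ is also unique.

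**(F3)** Any two solutions can be realized with the same $W$, by making them conditionally independent given $W$ [5].

**(F4)** Suppose that $\Delta$-valued processes solve Eq. (2) approximately: their coefficients converge uniformly to $f$ and $c$, and an additive error tends to zero in probability, uniformly on bounded time intervals. Then they are tight jointly with $W$, and every limit is a solution. The same holds for pairs with a common $W$. This uses only that the coefficients are bounded and continuous [18].

Below, $C$ and $O(\cdot)$ involve absolute constants only, whereas $A$ may depend on $d,M,\omega,\theta$. Their values may change from line to line.

## III. Noise near a homogeneous state

Let $n_1,\dots,n_{d-1}$ be the unit vectors of $\mathbb R^{d-1}$, and put $n_d=-\sum_{j<d}n_j$. For every $j\le d$, the noise in $X_j$ is $\sqrt2\,\sigma_j\cdot dW$ with $\sigma_j=cn_j$. Writing $\sigma_j=\sqrt{x_j}\,e_j$ for $x_j>0$, we have

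$$e_j\cdot e_k=\delta_{jk}-\sqrt{x_jx_k}. \tag{5}$$

In Secs. III–V, the indices $i,j$ run over the *mutant* types $2,\dots,d$. Their total frequency $R=\sum_jx_j$ has noise vector $\sum_j\sigma_j=\sqrt R\,e_R$, where $|e_R|^2=1-R$.

The edges of the simplex leave $o$ in the directions $v_j=n_j-n_1$ for $j<d$, and $v_d=-n_1$. They satisfy $n_i\cdot v_j=\delta_{ij}$ and

$$\beta=\sum_jx_jv_jv_j^T-\bar v\bar v^T,\qquad \bar v=\sum_jx_jv_j. \tag{6}$$

The normalized directions $\hat v_j=v_j/|v_j|$ are not orthogonal:

$$\tfrac12\le\hat v_i\cdot\hat v_j\le\tfrac1{\sqrt2},\qquad i\ne j. \tag{7}$$

From now on $i$ denotes a most abundant mutant. The presence of the others is measured by

$$I=\sum_{j\ne i}\sqrt{x_j/R},\qquad\text{so that}\quad R-x_i\le I^2R.$$

**Lemma 1.** There is an absolute $\delta\in(0,0.01]$ with the following property. If all $x_j>0$ and $R,I\le\delta$, then $|e_i-\hat v_i|$, $|e_R-\hat v_i|$ and all $|e_j\cdot\hat v_i|$ with $j\ne i$ are at most $0.01$.

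*Proof.* By Eq. (6), $\|\beta/R-v_iv_i^T\|_{\rm op}\le4\delta$. Positive semidefinite matrices satisfy $\|P^{1/2}-P'^{1/2}\|_{\rm op}\le\|P-P'\|_{\rm op}^{1/2}$ [19, Theorem X.1.1]. Hence

$$\big\|c/\sqrt R-|v_i|\,\hat v_i\hat v_i^T\big\|_{\rm op}\le2\sqrt\delta.$$

On the other hand, $c^2=\beta$ gives

$$ce_i/\sqrt R=\beta n_i/\sqrt{x_iR}=\sqrt{x_i/R}\,(v_i-\bar v)=v_i+O(\delta).$$

The scalar product with $\hat v_i$ yields $\hat v_i\cdot e_i=1-O(\sqrt\delta)$. Since $|e_i|\le1$, we obtain $|e_i-\hat v_i|=O(\delta^{1/4})$. Finally, $|e_R-e_i|\le2\delta$, and $|e_j\cdot e_i|\le\delta$ by Eq. (5). ∎

The lemma contains the mechanism. Where mutant $j$ is dominant, it is driven by the noise in direction $\hat v_j$. Where another mutant $i$ is dominant, $j$ is driven by noise almost orthogonal to $\hat v_i$. By Eq. (7), these directions differ. A mutant that rises in one population therefore need not rise in a second one with the same noise.

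## IV. Two populations with the same noise

Let $d\ge4$ and $0<\alpha<\frac12$. Primes refer to a second population. We collect the $2(d-1)$ mutant frequencies in a vector $z=(z_\mu)$, with noise vectors $\sigma_\mu$, and set

$$S=R+R',\qquad D=\sum_j|x_j-x_j'|.$$

The generator of the pair is $\mathcal L=\mathcal L_1+\sum_\mu z_\mu g_\mu\partial_\mu$, where

$$\mathcal L_1=\mathcal L_0+\theta\sum_\mu\partial_\mu,\qquad \mathcal L_0=\sum_{\mu,\nu}\sigma_\mu\cdot\sigma_\nu\,\partial_\mu\partial_\nu.$$

With $\sigma[F]=\sum_\mu\sigma_\mu\partial_\mu F$, the product rule is $\mathcal L_0(FG)=F\mathcal L_0G+G\mathcal L_0F+2\sigma[F]\cdot\sigma[G]$. Equation (5) implies

$$|\sigma[F]|\le\sqrt R\,\max_j|\partial_{x_j}F|+\sqrt{R'}\,\max_j|\partial_{x_j'}F|. \tag{8}$$

All derivatives below are taken at points where every $z_\mu>0$.

### A. A convex term

Let $\|\cdot\|$ be the $\ell^{3/2}$ norm, and define

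$$G=\|(x_j)_j\|+\|(x_j')_j\|+\|(R,R')\|+\sum_j\|(x_j,x_j')\|.$$

Then $0\le G\le3S$ and $0\le\partial_\mu G\le3$. The Hessian of $n=\|p\|$ is

$$\partial_\mu\partial_\nu n=\frac{\delta_{\mu\nu}}{2\sqrt{p_\mu n}}-\frac{\sqrt{p_\mu p_\nu}}{2n^2}.$$

For the first term of $G$, put $r_j=x_j/n$. Equation (5) gives

$$\mathcal L_0n=\tfrac12\sum_j\sqrt{r_j}\,(1-r_j^{3/2})\ge I/4,$$

because $r_j\ge x_j/R$, and $r_j^{3/2}\le\frac12$ for $j\ne i$. For two linear functions $p,p'$ with noise vectors $\sqrt p\,e$ and $\sqrt{p'}\,e'$, the same Hessian gives

$$\mathcal L_0\|(p,p')\|=\frac{\sqrt{pp'}\,|V|^2}{2\|(p,p')\|^2}\ge\frac{\sqrt{pp'}\,|V|^2}{2(p+p')^2},\qquad V=\sqrt{p'}\,e-\sqrt p\,e'. \tag{9}$$

Denote the left side by $\gamma_R$ for the pair $(R,R')$ and by $\gamma_j$ for $(x_j,x_j')$. Then

$$Q:=\mathcal L_0G\ge\tfrac14(I+I')+\gamma_R+\sum_j\gamma_j. \tag{10}$$

Put $\rho_j=x_j+x_j'+\min(R,R')$. The next lemma is the only place where the lower bound in Eq. (7) is used.

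**Lemma 2.** For $S\le\delta$,

$$\sum_{j:\ \rho_j\le e^{-10}S}\sqrt{\min(x_j,x_j')/\rho_j}\le CQ.$$

*Proof.* By symmetry, assume $R'\le R$. Since $\rho_j\ge R'$, the terms with $j\ne i'$ add up to at most $I'\le4Q$.

Suppose that the term $j=i'$ occurs. It is at most one, and hence at most $4Q/\delta$ if $\max(I,I')>\delta$. Otherwise Lemma 1 applies to both populations. Moreover $x_i\ge S/4$, so $j\ne i$.

Let $s=\sqrt{x_j}$, $s'=\sqrt{x_j'}$ and $V=s'e_j-se_j'$. Projecting on $\hat v_i$ and using Eq. (7), we find

$$|V|\ge0.49s-0.01s'.$$

Comparing lengths gives $|V|\ge0.99s'-s$. Three times the first inequality plus the second yields $|V|\ge(s+s')/10$. By Eq. (9),

$$\gamma_j\ge\frac{ss'}{200(s^2+s'^2)}\ge\frac{\min(s,s')}{400\max(s,s')}\ge\frac1{400}\sqrt{\frac{\min(x_j,x_j')}{\rho_j}}.\qquad∎$$

### B. Overlap of the populations

We measure the shared amount of type $j$ by $h_j=h(x_j,x_j')$, where

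$$h(p,p')=\frac{\sqrt2\,pp'}{\sqrt{p^2+p'^2}}.$$

This is the power mean with exponent $-2$. It is concave and lies between $\min(p,p')$ and $\sqrt2\min(p,p')$. We have $\partial_ph=\sqrt2\,p'^3/(p^2+p'^2)^{3/2}$, so the two partial derivatives are nonnegative and their sum is at most $\sqrt2$. Euler's identity and the Cauchy-Schwarz inequality give $|\sigma[h_j]|^2\le\sqrt2\,h_j$.

The overlap is discarded when $\rho_j$ is very small. Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $L\ge10$, set $\chi_j=\chi\big(L^{-1}\ln(S/\rho_j)\big)$ and

$$F=0.99\,S-2\sum_jh_j\chi_j+\frac G{600}. \tag{11}$$

Each $\chi_j$ is smooth on $\{S>0\}$, since it equals one near $R=R'$ and zero near $\rho_j=0$. Its derivatives vanish unless $\rho_j\le e^{-L}S$. There $\rho_j$ is locally linear, with $|\partial_\mu\rho_j|\le2$ and $|\sigma[\rho_j]|\le3\sqrt{\rho_j}$. Together with $|\sigma[S]|\le\sqrt{2S}$, the chain rule gives

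$$|\partial_\mu\chi_j|+|\mathcal L_0\chi_j|\le\frac C{L\rho_j},\qquad|\sigma[\chi_j]|\le\frac C{L\sqrt{\rho_j}}. \tag{12}$$

Concavity implies $\mathcal L_0h_j\le0$. As $h_j\le\rho_j$, the product rule shows that

$$\mathcal L_0(h_j\chi_j)\le\frac CL\sqrt{h_j/\rho_j}\;1_{\{\rho_j\le e^{-L}S\}}.$$

By Lemma 2, we can fix an absolute $L$ such that

$$\mathcal L_0F\ge Q/1000\qquad\text{for }S\le\delta. \tag{13}$$

Since $\sum_jh_j\le\sqrt2\min(R,R')$ and $\rho_j\ge\min(R,R')$, Eqs. (11) and (12) also give

$$|\partial_\mu F|\le C,\qquad 0.99S-2\sqrt2\min(R,R')\le F\le S. \tag{14}$$

Finally, $F$ is positive only for clearly different populations:

$$F>0\quad\Longrightarrow\quad D\ge S/200. \tag{15}$$

Indeed, if all $\chi_j=1$, then $2\sum_jh_j\ge S-D$ and $F\le D-S/200$. Otherwise $\min(R,R')\le e^{-L}S$, so $D\ge|R-R'|\ge S/2$.

### C. The effect of mutations

Let $Y=FS^{-\alpha}$. The product rule gives

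$$S^\alpha\mathcal L_1Y=\mathcal L_0F+\alpha B, \tag{16}$$

$$B=\frac1{d-1}\sum_\mu\partial_\mu F-\frac{2\,\sigma[F]\cdot\sigma[S]}S+\frac FS\Big[(1+\alpha)\frac{|\sigma[S]|^2}S-2\alpha\Big].$$

By Eqs. (8) and (14), $|B|\le C$.

**Lemma 3.** There are absolute constants $\varepsilon\in(0,\delta]$, $\kappa_1>0$ and $\alpha_0\in(0,\frac12)$ such that, for $\alpha\le\alpha_0$, $S\le\varepsilon$ and $F>0$, we have $\mathcal L_1Y\ge0$. If also $\min(R,R')>\varepsilon S$, then $\mathcal L_1Y\ge\kappa_1S^{-\alpha}$.

*Proof.* By symmetry, assume $R'\le R$.

*Case 1: $R'\le\varepsilon S$ and $I\le\varepsilon$.* For $j\ne i$ we have $\rho_j\le3\varepsilon S$. If $3\varepsilon<e^{-2L}$, then locally

$$F=0.99S-2h_i+G/600.$$

Since $d-1\ge3$,

$$\frac1{d-1}\sum_\mu\partial_\mu F\ge1.98-\frac{2\sqrt2}{d-1}>1.037. \tag{17}$$

As $\partial_{x_i}h_i=O(\varepsilon^3)$, we have $|\partial_{x_j}F|\le1$ and $|\partial_{x_j'}F|\le2$ for all $j$. Equation (8) gives $|\sigma[F]|\le\sqrt S\,(1+2\sqrt\varepsilon)$. Furthermore, $|\sigma[S]|=\sqrt S\,(1+O(\sqrt\varepsilon))$ and $F/S\ge0.99-3\varepsilon$. Hence

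$$B\ge1.037-2+0.99-O(\sqrt\varepsilon+\alpha)=0.027-O(\sqrt\varepsilon+\alpha).$$

We fix $\varepsilon$ so that $B>0$ for all sufficiently small $\alpha$. Equations (13) and (16) give $\mathcal L_1Y\ge0$.

*Case 2: all other points.* We show that $Q$ exceeds a positive absolute constant. This follows from Eq. (10) if $\max(I,I')>\varepsilon$. Otherwise $R'>\varepsilon S$, and Lemma 1 applies to both populations. Consider $V=\sqrt{R'}\,e_R-\sqrt R\,e_R'$.

If $i\ne i'$, the distance of $\hat v_{i'}$ from the line through $\hat v_i$ is at least $1/\sqrt2$ by Eq. (7). Thus $|V|\ge0.68\sqrt R$.

If $i=i'$, then $D\le R-R'+2\varepsilon^2S$, and Eq. (15) gives $R-R'\ge S/400$. Thus

$$|V|\ge\sqrt{R(1-R')}-\sqrt{R'(1-R)}\ge\frac{R-R'}{\sqrt{2S}}.$$

In both situations $|V|\ge\sqrt S/600$. Since $RR'\ge\varepsilon S^2/2$, Eq. (9) bounds $\gamma_R$ from below, as claimed.

Equations (13) and (16) now give $S^\alpha\mathcal L_1Y\ge2\kappa_1-C\alpha$ with an absolute $\kappa_1>0$. It remains to choose $\alpha_0$ small enough for both cases. ∎

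### D. The test function

**Proposition.** For $0<\alpha\le\alpha_0$ there is a continuous function $\Psi$ on $\Delta\times\Delta$ with the following properties.

1. $\Psi\le CD^{1-\alpha}-R^{1-\alpha}$.
2. $\Psi(o,x')\ge R'^{\,1-\alpha}$.
3. For any two solutions with the same $W$, the process $\Psi(X_t,X_t')+A\int_0^tS^{1-\alpha}ds$, stopped when $S$ first vanishes, is a submartingale.

*Proof.* Fix a smooth $\psi$ with values in $[0,1]$ that equals zero on $[0,\frac1{20}]$ and one on $[\frac1{10},1]$. For an absolute $K\ge2$ chosen below, let

$$J=R^{1-\alpha}\psi(R/S),\qquad\Psi=K\max(Y,0)-J,$$

with $\Psi=0$ at $S=0$. Equations (14) and (15) give $\max(Y,0)\le200D^{1-\alpha}$. Where $\psi<1$ we have $R\le D$, so $J\ge R^{1-\alpha}-D^{1-\alpha}$. This proves property 1. Property 2 follows from Eq. (14).

We next show that

$$K\,1_{\{Y>0\}}\,\mathcal LY-\mathcal LJ\ge-AS^{1-\alpha}. \tag{18}$$

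The operator $\mathcal L-\mathcal L_1$ contributes at most $AS^{1-\alpha}$ in absolute value, so we may replace $\mathcal L$ by $\mathcal L_1$. For $S\le\varepsilon$, the first term is then nonnegative by Lemma 3, and there are three regions.

- For $R/S<\frac1{20}$, $J$ vanishes.
- For $R/S>\frac1{10}$, we have $\mathcal L_1J=\mathcal L_1R^{1-\alpha}=\alpha(1-\alpha)R^{1-\alpha}$.
- In between, $\mathcal L_1J\le CS^{-\alpha}$. Here $F>0$ by Eq. (14), and $\min(R,R')>\varepsilon S$. Hence $\mathcal L_1Y\ge\kappa_1S^{-\alpha}$, and we choose $K\ge C/\kappa_1$.

For $S$ in a compact subset of $(0,\infty)$, the quantities $\partial_\mu Y$ and $\sqrt{z_\mu z_\nu}\,\partial_\mu\partial_\nu Y$ are bounded. This follows from the Hessian in Sec. IV A, the bound $|\partial^2h|\le C/(p+p')$ and the smoothness of $\chi_j$. Since $J$ is smooth there, Eq. (18) also holds for $S>\varepsilon$.

The same bounds justify Itô's formula for $Y$ until $S$ falls to a given positive level. Apply it to the smooth function $Y(z+\lambda(1,\dots,1))$ and let $\lambda\downarrow0$. By (F2), the integrands converge boundedly at almost every time.

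By Tanaka's formula, the differential of $\max(Y,0)$ is $1_{\{Y>0\}}dY$ plus that of a nondecreasing process. Equation (18) therefore gives property 3 up to the chosen level. As $\Psi$ is bounded and continuous, the level can be sent to zero. ∎

## V. Construction of two solutions

We now prove Theorem 1. Let $x^\eta$ be the state with $x_2=\eta$ and $x_1=1-\eta$. By (F3), we can start two solutions at $o$ and $x^\eta$ with the same noise. Whenever both are at $o$, we reset the second to $x^\eta$ and continue with an independent copy of this construction.

The cycle lengths are positive, independent and identically distributed. Hence the number $N_t$ of resets up to time $t$, counting the initial one, is finite. The first process solves Eq. (2) from $o$. The second does so up to the additive error $\eta N_tv_2$.

By property 2, each reset raises $\Psi$ by at least $\eta^{1-\alpha}$. Applying property 3 to each cycle, we obtain

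$$E\Psi(X_t,X_t')+A\int_0^tES_s^{1-\alpha}ds\ge\eta^{1-\alpha}EN_t\ge0. \tag{19}$$

The left side is bounded uniformly in $\eta$. Thus $\eta EN_t\le A(1+t)\eta^\alpha$, and the error vanishes as $\eta\to0$. By (F4), a subsequence converges in law to two solutions $X,X'$ with the same noise, both starting at $o$.

The left side of Eq. (19) remains nonnegative in the limit. Put $r(t)=ER_t^{1-\alpha}$. Property 1 and (F1) give

$$r(t)\le C\,ED_t^{1-\alpha}+2A\int_0^tr(s)\,ds. \tag{20}$$

From Eq. (2), $|ER_t-\alpha t|\le At^2$ and $ER_t^2\le At^2$ for $t\le1$. The inequalities of Hölder and Jensen yield

$$(ER_t)^{1+\alpha}\,(ER_t^2)^{-\alpha}\le r(t)\le(ER_t)^{1-\alpha}.$$

So $r(t)$ lies between two positive multiples of $t^{1-\alpha}$ for small $t$. The last term in Eq. (20) is then at most $r(t)/2$ for $t\le t_0$, and

$$ED_t^{1-\alpha}\ge\frac{r(t)}{2C}>0,\qquad0<t\le t_0. \tag{21}$$

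By (F2), $(X,W)$ and $(X',W)$ have the same law, which is shared by every solution from $o$. The triangle inequality gives

$$ED_t^{1-\alpha}\le2E|X_t-\Phi_t(W)|_1^{1-\alpha}$$

for every $\Phi$. Since $|X_t-o|_1=2R_t$, this proves part (b).

For part (a), we check that $o$ is reached before time $T/2$ with positive probability. For $\omega=0$, the process $R$ is a regular diffusion on $[0,1]$ with generator $R(1-R)\partial_R^2+(\alpha-d\theta R)\partial_R$. The point $0$ is accessible because $\alpha<1$. A regular one-dimensional diffusion hits any point of its state space within any given positive time with positive probability [20].

For $\omega\ne0$, the additional drift of $X_j$ equals $\sigma_j\cdot\sum_{k=1}^d\omega(Mx)_k\sigma_k$. The second factor is bounded. By Girsanov's theorem, the laws with and without selection are equivalent on $[0,T]$.

We now let two populations follow one solution until it reaches $o$, and then continue with the pair constructed above. By Eq. (21), they differ before time $T$ with positive probability. As before, the infimum in Eq. (3) is at least $\frac12E\sup_{t\le T}|X_t-X_t'|_1>0$. In particular, no solution is strong. ∎

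## VI. Finite populations

For finite $N$ and $u>0$, the matrix $b$ in Eq. (1) is nondegenerate on the boundary, so the Langevin equation needs a boundary rule. A vanishing probability current through the face $x_l=0$ corresponds to reflection in the direction $(b_{jl})_j$, which is proportional to $(\delta_{jl}-x_j)_j$. In our time units,

$$dX_j^N=Na_j\,dt+\big[(Nb)^{1/2}dW\big]_j+\sum_{l=1}^d(\delta_{jl}-X_j^N)\,d\ell_l,\qquad j<d. \tag{22}$$

Here $\ell_l$ is continuous, starts at zero and increases only when $X_l^N=0$.

**Corollary.** Under the assumptions of Theorem 1, let $X^N$ be any solutions of Eq. (22) with a fixed initial state. For every $T>0$,

$$\inf_\Phi\,\liminf_{N\to\infty}E\sup_{t\le T}|X_t^N-\Phi_t(W)|_1>0.$$

In particular, if the $X^N$ are functions of one common noise, no subsequence converges in probability uniformly on $[0,T]$.

*Proof.* For every $j\le d$, we have $Na_j\ge\theta-Ax_j$ and $Nb_{jj}\le2(1+A/N)(x_j+u)$. With $p=1-\theta/2$, the drift of $(X_j^N+u)^p$ is therefore at least

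$$p(x_j+u)^{p-1}\Big[\theta-Ax_j-\frac\theta2(1+A/N)\Big]\ge-A$$

for large $N$. Reflection contributes at least $pu^{-\theta/2}d\ell_j-\sum_ld\ell_l$. Summing over $j$ and taking expectations gives

$$\big(pu^{-\theta/2}-d\big)\,E\sum_l\ell_l(T)\le A(1+T).$$

Thus the reflection term vanishes as $N\to\infty$. By (F4) and (F2), $(X^N,W)$ converges in law to $(X,W)$. The expectations in the statement then converge to the one in Eq. (3) for continuous $\Phi$. This extends to measurable $\Phi$ by approximation in $L^1$ of the Wiener measure, which does not depend on $N$. ∎

## VII. Discussion

A Fokker-Planck equation and its Langevin equation are often treated as interchangeable. For rare mutations and at least four strategies, this is correct for the limiting equation (2) only at the level of laws. Averages and stationary distributions are unaffected. However, no numerical scheme that computes trajectories from a given noise path can converge in probability to a solution for that noise.

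The effect is a property of the square root. Near $o$, the generator agrees to leading order with that of $dX_j=\theta\,dt+\sqrt{2X_j}\,dW_j$, which has a strong solution [5]. There, each mutant is always driven by the same noise, and Lemma 2 fails. The elimination of $x_d$ is not responsible. For the symmetric root of the full $d\times d$ covariance matrix, one takes $n_j$ to be the unit vectors of $\mathbb R^d$ and $v_j=n_j-n_1$. Equations (5)–(7) still hold, and so does the construction of two solutions.

The number of strategies enters through Eq. (17). Suppose that one population carries a dominant mutant while the other is homogeneous. One kind of mutation in the second population brings the two closer, whereas $d-2$ kinds drive them apart. For $d=3$ these effects balance to first order, and we do not know the answer. Our value of $\alpha_0$ is very small, and the range $\alpha_0/(d-1)<\theta<\frac12$ also remains open.

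## Appendix: Uniqueness for vanishing and for large mutation rates

Here indices run from $1$ to $d$. By (F1) and Ref. [5], it suffices to show that two solutions with the same noise and initial state coincide.

For $\theta=0$ we argue face by face, as in Ref. [7]. A type that is lost never returns, since $e^{-At}X_j$ is a nonnegative supermartingale. On each open face $\beta$ has constant rank, so $c$ is smooth. Two solutions therefore agree until the next type is lost, and induction applies.

For $\theta\ge\frac12$ we use square-root coordinates, following Swart [8]. For $j\ne l$, the drift of $\ln(X_j+X_l)$ is at least $(2\theta-1)/(X_j+X_l)-A\ge-A$. A continuous local submartingale that is bounded above cannot tend to $-\infty$. Starting in the interior, the process thus stays in the set $U$ where at most one frequency vanishes.

On $U$, each $e_j$ extends to a locally Lipschitz function of $s=(\sqrt{x_1},\dots,\sqrt{x_d})$. This is clear in the interior. Near a point where only $x_l$ vanishes, $\beta$ has one simple small eigenvalue. Since $\det\beta=\prod_jx_j$, it equals $x_l$ times a smooth positive function. Hence $c=\sqrt{x_l}\,c_0+c_1$ with smooth matrices $c_0,c_1$. On the face, $c_1n_l=cn_l=0$, so $c_1n_l$ is $x_l$ times a smooth vector. This gives the claim for $e_j=cn_j/\sqrt{x_j}$, including $j=l$.

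By Itô's formula, the drift of $\sqrt{X_j+\lambda}$ is

$$\frac{2\theta-1}{4\sqrt{X_j+\lambda}}+\frac\lambda{4(X_j+\lambda)^{3/2}}$$

plus a term that converges boundedly to $s_j(g_j/2+1/4)$ as $\lambda\downarrow0$. By (F2), the noise vector converges boundedly to $e_j/\sqrt2$ at almost every time.

The displayed expression is decreasing in $X_j$. It therefore makes a nonpositive contribution to the drift of $\big(\sqrt{X_j+\lambda}-\sqrt{X_j'+\lambda}\big)^2$. Stop both solutions when either leaves a compact subset of $U$, sum over $j$, and let $\lambda\downarrow0$. The remaining coefficients are Lipschitz in $s$, so the stopped processes satisfy

$$E|s_t-s_t'|^2\le A'\int_0^tE|s_\tau-s_\tau'|^2\,d\tau,$$

where $A'$ also depends on the compact set. Gronwall's inequality gives $s=s'$, and exhausting $U$ proves Theorem 2. ∎
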